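# Bounds for the Size of 1NN Prototype Sets Needed for Optimal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of examples needed to learn a nearest-neighbour (1NN) classifier with $m$ prototypes is usually estimated from the VC dimension. The estimate, of order $1/\varepsilon$ for error $\varepsilon$, is attained by algorithms which return a more complicated classifier than the target. We ask how many prototypes an algorithm must keep in order to attain it, and find two thresholds. In six or more dimensions, every algorithm keeping at most $m^2/225$ prototypes needs $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ examples. With $2m^2$ prototypes, a new algorithm lowers the power of the logarithm. The optimal rate is available with $m^3$ prototypes, and this exponent cannot be reduced: in dimension $O(1/\delta)$, and for large $m$, every algorithm keeping at most $m^{3-\delta}$ prototypes needs $\Omega(\varepsilon^{-1}\log\log(1/\varepsilon))$ examples. Our algorithms append one constant feature to the data, and the lower bounds allow this too.

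## 1 Introduction

The *sample complexity* of a learning problem is the number of examples needed to find, with given probability, a classifier of error at most $\varepsilon$. Suppose that the labels come from a class of VC dimension $V$. An algorithm which returns any member of the class consistent with the data needs $O(V\varepsilon^{-1}\log(1/\varepsilon))$ examples. If the output may be an arbitrary function, the logarithm can be removed, and the sample complexity is $\Theta(V/\varepsilon)$.

A 1NN classifier stores a reference set of labelled prototypes, and gives each point the label of the closest one. Since the purpose of editing the reference set is to keep it small, an editing algorithm is not free to return an arbitrary function. Gunn and Kuncheva (2019) bounded the VC dimension of the classifiers with $m$ prototypes, and deduced bounds on the training set needed by algorithms whose reference sets have limited size. At fixed accuracy, the VC dimension settles that question. We study how far such conclusions can be improved when the accuracy varies. If the target has $m$ prototypes, how large a reference set $M$ is needed to learn it at the optimal rate?

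One might expect a constant multiple of $m$ to suffice. In fact, for fixed $m$ and dimension $d$, the following hold as $\varepsilon\to0$.

1. For $d\ge6$ and $m\le M\le m^2/225$, the whole factor $\log(1/\varepsilon)$ is necessary (Proposition 2).
2. For $M\ge 2m^2$, it can be replaced by $\log^{1-\gamma}(1/\varepsilon)$ for some $\gamma>0$ (Proposition 6).
3. For $M\le m^{3-\delta}$, with $d$ and $m$ large in terms of $\delta$, a factor $\log\log(1/\varepsilon)$ is still necessary (Corollary 4).

These are our contributions. A known theorem on majority votes shows that no extra factor is needed when $M\ge m^3$ (Proposition 5). The first threshold is thus determined up to an absolute constant, and the exponent of the second tends to three as the dimension grows.

Section 2 sets out the model and section 3 reviews earlier work. The lower bounds are in sections 4 and 5, and the upper bounds in section 6. Sections 7 and 8 discuss and summarise the results. The longer proofs are in the appendices.

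## 2 1NN classifiers in the PAC model

We call the two labels red and blue. A *weighted classifier of size $M$* on $\mathbb R^d$ is a list of at most $M$ labelled affine functions $A_\alpha$. The *winner* at $x$ is the first index which maximises $A_\alpha(x)$, and $x$ receives its label. The *cell* of $\alpha$ is the set where $\alpha$ wins. Cells are convex.

The Euclidean 1NN rule is the case $A_\alpha(x)=2\langle p_\alpha,x\rangle-|p_\alpha|^2$. We write $\mathrm{1NN}(d,m)$ for the set of these classifiers with at most $m$ prototypes $p_\alpha$. When the prototypes have equal length, the winner maximises $\langle p_\alpha,x\rangle$.

A prototype $(p,h)\in\mathbb R^{d+1}$ gives the function $2\langle p,x\rangle-|p|^2-h^2$ at the point $(x,0)$. Adding a common constant to the functions changes nothing. Hence the weighted classifiers are exactly the 1NN classifiers available once a zero feature is appended to the data. Their cells form power diagrams (Aurenhammer, 1987).

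Let $\mathcal N(d,m,M,\varepsilon)$ be the least $n$ for which some algorithm has the following property. For every distribution on $\mathbb R^d$ and every target in $\mathrm{1NN}(d,m)$, given $n$ independent labelled examples, it returns a weighted classifier of size $M$ which has error at most $\varepsilon$ with probability at least $2/3$. The algorithm may be randomised, and its running time is unrestricted. A lower bound for $\mathcal N$ applies in particular to algorithms which select or generate ordinary prototypes.

## 3 Related Work

For $d\ge3$ and $m\ge3$, Gunn and Kuncheva (2019) placed the VC dimension of $\mathrm{1NN}(d,m)$ between $dm+2-d$ and $O(dm^2\log(dm))$. Anthony (2026), using a construction of Csikós, Mustafa and Kupavskii (2019), showed that it is $\Theta(dm\log m)$ for $d\ge4$.

The bound for consistent algorithms is in Blumer et al. (1989). The general lower bound $\Omega(V/\varepsilon)$ is due to Ehrenfeucht et al. (1989), and Hanneke (2016) matched it, building on Simon (2015). Aden-Ali et al. (2024) proved that a majority vote of three suffices: if one consistent algorithm is run on three independent samples of size $n$, the vote has expected error $O(V/n)$.

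The closest work is that of Bousquet et al. (2020) on *proper* algorithms, whose output must lie in the target class. Following Daniely and Shalev-Shwartz (2014), they show that large *hollow stars* force such algorithms to lose a logarithm. A hollow star is a labelled set which the class cannot realise, but can realise after any one label is changed. They also prove that the support vector machine attains the optimal rate, which settles the case $m=2$.

Our hard distributions follow the hollow-star idea. The difficulty is to make them resist a polynomially larger class than the one containing the targets. To our knowledge, no published lower bound for such reference sets goes beyond $\Omega(V/\varepsilon)$.

## 4 Lower bound – subquadratic reference sets

Both lower bounds use a distribution which the algorithm cannot classify perfectly. Deleting any one of many small sets makes it realisable, and the sample does not reveal which set was deleted. The following second-moment estimate, proved in Appendix A, makes this precise.

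**Lemma 1.** *Let $P$ be a probability measure on a set $\Omega$, each element of which carries a labelled point of $\mathbb R^d$. Let $\theta$ be a random parameter. Suppose that for each $\theta$ some $c_\theta\in\mathrm{1NN}(d,m)$ is correct outside a set $E_\theta\subseteq\Omega$, where $P(E_\theta)=p\le1/2$ does not depend on $\theta$. Suppose also that every weighted classifier of size $M$ has $P$-error at least $2\varepsilon$. If independent copies $\theta,\theta'$ satisfy*
$$\Psi:=\mathbb E\Big[\mathbf 1\{E_\theta\cap E_{\theta'}\ne\emptyset\}\,e^{4nP(E_\theta\cap E_{\theta'})}\Big]\le2^{-10},$$
*then $\mathcal N(d,m,M,\varepsilon)>n$.*

**Proposition 2.** *There is an absolute constant $c>0$ such that, for $d\ge6$, $m\le M\le m^2/225$ and $\varepsilon\le\varepsilon_0(m)$,*
$$\mathcal N(d,m,M,\varepsilon)\ge\frac c\varepsilon\log\frac1\varepsilon.$$

The proof is in Appendix B. We place about $m^2/9$ small odd polygons at places where three cells of the target meet. The target misclassifies one vertex of each, and rotating its prototypes changes which vertex this is. To classify a polygon perfectly needs an additional cell there. The polygons are placed so that $M$ cells can do this for only $7M$ of them.

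## 5 Lower bound – subcubic reference sets

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$ be an integer, let $d\ge72k$, and let $M\ge2$ satisfy*
$$10^8\,M^{1+3/k}(k\log_2M)^3\le m^3. \tag{1}$$
*Then for all sufficiently small $\varepsilon$,*
$$\mathcal N(d,m,M,\varepsilon)\ge\frac c\varepsilon\log\log\frac1\varepsilon.$$

**Corollary 4.** *The same bound holds in each of the following cases:*

*(a) $0<\delta<1$, $d\ge72\lceil9/\delta\rceil$, $m\ge m_0(\delta)$ and $m\le M\le m^{3-\delta}$;*

*(b) $d\ge72\lceil\log_2m\rceil$ and $2\le m\le M\le c'm^3/\log^6m$, for an absolute constant $c'>0$.*

*Proof.* In (a), take $k=\lceil9/\delta\rceil$, so that $(3-\delta)(1+3/k)\le3-\delta^2/3$. In (b), take $k=\lceil\log_2m\rceil$, so that $M^{3/k}\le2^9$. In both cases (1) follows. ∎

Proposition 3 is proved in Appendix C. The data lie near places where twelve cells of the target meet. At a typical such place, each affine function of a classifier satisfying (1) can in effect depend on only two of the twelve. We then construct data on which any such classifier has error $\Omega(t/\log(1/t))$, while each target has error $O(t)$. Mixing the scales $t=2^{-l}$ produces a harmonic sum, and hence the double logarithm.

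## 6 Upper bounds

Adding the affine functions of several classifiers overlays their cell structures. This familiar operation gives the first upper bound at once.

**Proposition 5.** *If $V$ is the VC dimension of $\mathrm{1NN}(d,m)$, then $\mathcal N(d,m,m^3,\varepsilon)=O(V/\varepsilon)$.*

*Proof.* Let three classifiers have functions $A_i$, $A'_j$ and $A''_l$. List the sums $A_i+A'_j+A''_l$ in lexicographic order, and give each the majority of its three labels. The winning triple consists of the three individual winners, so this classifier is the majority vote. Apply the theorem of Aden-Ali et al. (2024) and Markov's inequality. ∎

With quadratically many prototypes we can overlay only two classifiers. We let a third choose between their two winners, which costs one more hyperplane in each cell of the overlay. An arbitrary third classifier may choose badly, but Ramsey's theorem finds a suitable triple in any large enough collection.

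**Proposition 6.** *For all $d$ and $m$ there are $C,\gamma>0$ such that, for $\varepsilon\le1/2$,*
$$\mathcal N(d,m,2m^2,\varepsilon)\le\frac C\varepsilon\Big(\log\frac1\varepsilon\Big)^{1-\gamma}.$$

**Remark 7.** If $d>3m$, Propositions 5 and 6 hold with ordinary prototypes in $\mathbb R^d$, without an appended feature.

Both statements are proved in Appendix D.

## 7 Discussion of asymptotic behaviour

Gunn and Kuncheva's upper bound rests on the $m(m-1)/2$ bisectors of a reference set. Anthony's theorem shows that this quadratic count does not govern the VC dimension. Propositions 2 and 6 show that it is, however, the order of the reference set at which an algorithm first improves on the rate of the consistent ones. Proposition 3 shows that the cubic cost of representing a vote of three is also essentially unavoidable, whatever algorithm is used.

These statements concern small $\varepsilon$ with $d$ and $m$ fixed. Our lower bounds exceed $V/\varepsilon$ only when $\varepsilon$ is very small, and we make no claim that the algorithms are computationally efficient.

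## 8 Conclusions

Table 1 summarises the bounds for fixed $d$ and fixed large $m$.

**Table 1.** Order of $\varepsilon\,\mathcal N(d,m,M,\varepsilon)$ as $\varepsilon\to0$.

| Size of reference set | Dimensionality | Lower bound | Upper bound |
|---|---|---|---|
| $m\le M\le m^2/225$ | $d\ge6$ | $\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ |
| $2m^2\le M\le m^{3-\delta}$ | $d\ge72\lceil9/\delta\rceil$ | $\log\log(1/\varepsilon)$ | $\log^{1-\gamma}(1/\varepsilon)$ |
| $M\ge m^3$ | any | $1$ | $1$ |

A single target class therefore has at least three different learning rates, according to the size of reference set allowed. We have not determined the exact rate in the middle row, or the exact position of the second threshold in a fixed dimension. The dimensions two to five also remain open, as does the need for the appended feature when $d\le3m$.

## References

- I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? *COLT*, 2024. arXiv:2403.08831.
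- M. Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094, 2026.
- F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM J. Comput.* 16, 1987.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020. arXiv:2005.11818.
- M. Csikós, N. H. Mustafa and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR* 20, 2019.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. Comput.* 82, 1989.
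- M. Göös, P. Kamath, T. Pitassi and T. Watson. Query-to-communication lifting for $\mathrm P^{\mathrm{NP}}$. *Comput. Complexity* 28, 2019.
- R. E. Greenwood and A. M. Gleason. Combinatorial relations and chromatic graphs. *Canad. J. Math.* 7, 1955.
- I. A. D. Gunn and L. I. Kuncheva. Bounds for the VC dimension of 1NN prototype sets. arXiv:1902.02660, 2019.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17, 2016.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.
- M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.
- H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.

## Appendix A. Proof of Lemma 1

Let $\pi$ be the law of $\theta$. Draw $\theta$, and then draw a sample $S$ of $n$ elements from $P_\theta$, the measure $P$ conditioned on avoiding $E_\theta$. This distribution is realised by $c_\theta$.

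Let $\Theta(S)$ be the set of parameters whose sets miss $S$, and put
$$Z=\frac{\pi(\Theta(S))}{(1-p)^n},\qquad Z_2=\frac{(\pi\otimes\pi)\{(\theta,\theta')\in\Theta(S)^2:E_\theta\cap E_{\theta'}\ne\emptyset\}}{(1-p)^{2n}}.$$
The law of $S$ has density $Z$ with respect to $P^n$. Given $S$, the law of $\theta$ is $\pi$ conditioned on $\Theta(S)$. Since
$$\frac{1-2p+P(E_\theta\cap E_{\theta'})}{(1-p)^2}\le1+4P(E_\theta\cap E_{\theta'}),$$
we have $\int Z_2\,dP^n\le\Psi$. The ratio $R=Z_2/Z^2$ is at most 1. Splitting according to whether $Z<2^{-5}$ gives
$$\mathbb E R=\int RZ\,dP^n\le2^{-5}+2^5\Psi\le1/16.$$

Two parameters in $\Theta(S)$ whose sets contain the same element $\omega$ form a pair counted in $Z_2$. Hence $\Pr(\omega\in E_\theta\mid S)\le\sqrt R$ for every $\omega$.

Let $F\subseteq\Omega$ be the set misclassified by the output, so that $P(F)\ge2\varepsilon$. Given $S$, the set $F$ is independent of $\theta$. Therefore
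$$\mathbb E\,\frac{P(F\cap E_\theta)}{P(F)}\le\mathbb E\sqrt R\le\frac14.$$
With probability at least $1/2$ this ratio is less than $1/2$, and then $P_\theta(F)>\varepsilon$. So for some $\theta$ the algorithm fails with probability at least $1/2$. The same argument covers smaller samples. ∎

## Appendix B. Proof of Proposition 2

We start from an odd polygon and its longest diagonals, a figure which Gunn and Kuncheva used for shattering.

**Arrangement 8.** Let $N\ge3$ be odd. Colour red the vertices of a regular $N$-gon inscribed in the unit circle. Colour blue the midpoints of its $N$ longest diagonals. These lie at distance $\sigma=\sin(\pi/(2N))$ from the origin. Put $r=3\sigma/2$.

**Lemma 9.** *(a) If two convex sets cover the red points, one of them contains a blue point.*

*(b) For at least $\lfloor N/3\rfloor$ vertices $v$ there is $\tau_v\in[-1,1]$ such that $|x+\tau_vy|<r$ at every blue point $(x,y)$, and $|x+\tau_vy|>r$ at every red point except $v$.*

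*Proof.* The longest diagonals form an odd cycle, so one of the two sets contains both ends of some longest diagonal. This proves (a).

The $N$ lines joining the origin to the vertices are spaced at angles $\pi/N$, so at least $\lfloor N/3\rfloor$ of them are within $\pi/6$ of the vertical. Write such a line, through $v$, as $x+\tau_vy=0$. Then $|x+\tau_vy|$ is the distance from the line multiplied by a factor in $[1,2/\sqrt3]$. Blue points are within $\sigma$ of the line. Red points other than $v$ are at distance at least $\sin(\pi/N)\ge\sqrt3\sigma$. ∎

It suffices to treat $d=6$, since a weighted classifier restricts to a weighted classifier on any subspace. Identify $\mathbb R^6$ with $\mathbb C^3$. Let $s=\lfloor m/3\rfloor\ge m/4$, so that $14M\le s^2$.

For $a\in\mathbb Z_s$ we shall choose complex numbers $u_a,u'_a,u''_a$ of modulus one. The target $c_\theta$ has red prototypes $e^{i\theta}(u_a,0,0)$ and $e^{i\theta}(0,u'_a,0)$, and blue prototypes $e^{i\theta}(0,0,u''_a)$.

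For each $g=(a,b)\in\mathbb Z_s^2$ we shall also choose $w_g\in\mathbb C$, and define the *centre*
$$o_g=w_g\,(u_a,u'_b,u''_{a+b}).$$
We say that $g$ lies in row $a$ and column $b$. The prototypes with indices $a$, $b$ and $a+b$ in the three families *belong* to $g$. Distinct pairs $g$ share at most one prototype.

**Lemma 10.** *We can choose these numbers, balls $B_g$ of a common radius $\eta>0$ about the centres, and a nonempty set of at most $s^{14}$ points called blockers, so that the following hold.*

*(a) For all sufficiently small $\theta$, the winner of $c_\theta$ at every point of $B_g$ belongs to $g$, and $c_\theta$ labels every blocker blue.*

*(b) A convex set which meets at least seven balls, not all in one row or one column, contains a blocker.*

*(c) Given $t$ cells of any weighted classifier, at most $7t$ balls in any one row or column meet two of those cells.*

*Proof.* The parameters range over the connected analytic manifold $(S^1)^{3s}\times\mathbb C^{s^2}$. We first impose an open condition, and then exclude finitely many null sets.

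*The open condition.* We require two things of $c_0$. At $o_g$, the three prototypes belonging to $g$ must be strictly nearer than all others. At the midpoint of two centres sharing neither row nor column, some blue prototype must be strictly nearer than all red ones.

To see that this is possible, take every $w_g=1$ and take distinct numbers within each family. The first requirement then holds. At the midpoints in question, each inner product with a red prototype is at most a number of the form $|u_a+u_{\tilde a}|/2<1$ or $|u'_b+u'_{\tilde b}|/2<1$. The inner products with blue prototypes approach 1 as the numbers $u''_a$ are brought close together.

*Seven centres are almost surely affinely independent.* The relevant determinant is analytic, so we need only show that it is not identically zero. Write the seven centres as $w_jf_j$, where $f_j$ has the form $(u_a,u'_b,u''_{a+b})$.

The complex determinant of three distinct vectors $f_j$ is a nonzero polynomial in the $u$'s. Indeed, two of its terms with opposite signs differ by a transposition, and could cancel only if two pairs $g$ shared two prototypes. We may therefore choose the $u$'s on the unit circle so that $f_1,f_2,f_3$ and $f_4,f_5,f_6$ are both complex bases. Let $Q$ express the second basis in terms of the first.

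Put $w_1=w_2=w_3=1$, $w_4=w_5=w_6=z\ne0$ and $w_7=0$. The centres are affinely independent if $\operatorname{Im}(zQ)$ is invertible, that is, if $\det((z/\bar z)Q-\bar Q)\ne0$. This fails for at most three values of $z/\bar z$.

*A dimension count.* Fix a row $a$ and the value $u_a$. Fix $L=7t+1\le s$ centres $o_1,\dots,o_L$ in that row, and $L$ pairs $\alpha_j\ne\beta_j$ in $\{1,\dots,t\}$. Regard affine functions on $\mathbb R^6$ as vectors in $\mathbb R^7$. Let $\Gamma$ be the closure of the set of tuples
$$\Big(\frac{A_{\alpha_j}-A_{\beta_j}}{\|A_{\alpha_j}-A_{\beta_j}\|}\Big)_{j\le L},$$
as $A_1,\dots,A_t$ range over distinct affine functions. Taking images and closures does not increase semialgebraic dimension (Bochnak et al., 1998, section 2.8). So $\Gamma$ is a compact semialgebraic set of dimension at most $7t$.

Each of the $L$ centres depends on four real parameters $(u'_b,u''_{a+b},w_g)$, which it shares with no other centre in the row. Its possible positions affinely span $\mathbb C^3$. The vanishing of a given nonzero affine function at that centre therefore confines its parameters to a set of dimension at most three.

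It follows that the parameters for which some $(\ell_j)\in\Gamma$ has $\ell_j(o_j)=0$ for all $j$ form a set of dimension at most $7t+3L<4L$. We exclude this null set for each of the finitely many choices above, and do the same for columns.

*Conclusion.* Fix parameters which satisfy the open condition and avoid the null sets. By compactness, $\max_j|\ell_j(o_j)|$ has a positive lower bound on all the sets $\Gamma$. Take $\eta$ below this bound. If a ball meets two cells, the difference of their functions is nonzero and vanishes somewhere in the ball. Its normalisation is then at most $\eta$ in absolute value at the centre. This cannot happen for $7t+1$ balls in one row or column, which proves (c).

Now consider any seven centres which include two sharing neither row nor column. Choose a blocker in the interior of their simplex, so near the midpoint of those two that it is strictly blue for $c_0$. If $\eta$ is small enough, the blocker lies in the convex hull of any seven points taken one from each of the corresponding balls. A set of pairs $g$ not contained in one row or column includes two which share neither, so (b) holds. Finally, (a) follows from the strict inequalities, after reducing $\eta$ if necessary. ∎

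*Proof of Proposition 2.* Let $N$ be the largest odd integer not exceeding $1/(16\varepsilon)$. We may assume $N\ge s^{14}$. For a small $\rho>0$, place a copy of Arrangement 8 in each $B_g$ by sending $(x,y)$ to
$$\big(u_a(w_g+\zeta),\ u'_b(w_g-\zeta),\ u''_{a+b}(w_g+\rho^2r)\big),\qquad\zeta=\rho^2x+i\rho y.$$

For a vertex $v$ as in Lemma 9(b), let $\theta=\arctan(\rho\tau_v)$. After subtracting the common term $\operatorname{Re}(e^{-i\theta}w_g)$, the inner products of this point with the three prototypes belonging to $g$ are
$$\rho^2(x+\tau_vy)\cos\theta,\qquad-\rho^2(x+\tau_vy)\cos\theta,\qquad\rho^2r\cos\theta.$$
Label the blockers blue. By Lemmas 9(b) and 10(a), for small $\rho$ the target $c_\theta$ is correct everywhere except at the $s^2$ copies of $v$. Call this set of copies $E_v$.

Let $P$ spread mass $1/2$ uniformly over the blockers, and mass $1/2$ uniformly over the $2Ns^2$ other points. The sets $E_v$ are disjoint, and each has measure $1/(4N)$.

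We claim that every weighted classifier of size $M$ has error at least $1/(8N)\ge2\varepsilon$. This is clear if it misclassifies a blocker. Otherwise, by Lemma 10(b), each red cell either meets at most six balls, or meets balls in only one row or column. In the latter case, assign it to that row or column.

A ball which meets three red cells either meets a cell of the first kind, or meets two cells with the same assignment. By Lemma 10(c), there are at most $7M\le s^2/2$ such balls. By Lemma 9(a), every other ball contains a misclassified point. This proves the claim.

Apply Lemma 1 with $v$ uniform among the vertices of Lemma 9(b). Then $\Psi\le e^{n/N}/\lfloor N/3\rfloor$, which is at most $2^{-10}$ for $n\le N\ln(\lfloor N/3\rfloor/2^{10})$. ∎

## Appendix C. Proof of Proposition 3

In this appendix $c$ denotes positive absolute constants, $e_\theta=(\cos\theta,\sin\theta)$, and distances between angles are measured around the circle.

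Fix twelve indices, six red and six blue. A *configuration* is a point $x=(x_p)\in(\mathbb R^2)^{12}$. Our targets will report the colour of the index which is extreme in a direction $e_\theta$.

A *$t$-trap* is a distribution of triples $(x,y,\varphi)$, consisting of a configuration, a label and an angle, with three properties:

- The law of $x$ is absolutely continuous and has bounded support.
- The angle $\varphi$ is uniform on the circle.
- There is a margin $b>0$ such that, whenever $|\theta-\varphi|>3t$, the maximum of $\langle e_\theta,x_p\rangle$ over indices of colour $y$ exceeds the maximum over the other indices by at least $b$.

A *pair classifier* is a weighted classifier on configurations in which each function depends on at most two of the points $x_p$. It is *balanced* if its functions have the form $A_\alpha(x)=\sum_p\langle\mu_{\alpha,p},x_p\rangle$, where the sum $\lambda=\sum_p\mu_{\alpha,p}$ is the same for every $\alpha$.

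We prove an error bound for balanced pair classifiers, then for all pair classifiers, and finally for arbitrary classifiers in $\mathbb R^d$.

### C.1 Balanced pair classifiers

Fix $M$ and $0<t\le1/100$. Put $G=(8\pi/t)^2$, $H=200G/t$ and $U=2\rho/t^2$. Here $\rho>0$ is small in terms of $t$ and $M$, and in particular $(G+H)U\le t/1000$.

To *spread* two points in direction $\varphi$ is to add to them the respective vectors
$$u_\pm=\rho t^{-2}\big(-t\,e_\varphi\pm e_{\varphi+\pi/2}\big).$$
These have length at most $U$. Writing $\psi=\theta-\varphi$, we have $\max_\pm\langle e_\theta,u_\pm\rangle=\rho t^{-2}(|\sin\psi|-t\cos\psi)$. Hence
$$\max_\pm\langle e_\theta,u_\pm\rangle<0\ \text{ if }|\psi|\le t/2,\qquad\max_\pm\langle e_\theta,u_\pm\rangle\ge\rho/t\ \text{ if }|\psi|>3t. \tag{2}$$

**Arrangement 11.** Use each of the following procedures with probability $1/2$. Each draws a configuration $x^\circ$, and then spreads two of its points to obtain $x$.

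*One cluster.* Draw the twelve points independently and uniformly from a disc of radius $\rho$. Choose a random colour $y$ and two random indices of that colour. Spread them in a uniformly random direction $\varphi$.

*Two clusters.* Split the indices at random into clusters $C_1,C_2$, each with three indices of each colour. Give $C_1$ a random colour and $C_2$ the other colour. Draw $z$ uniformly from the annulus $1\le|z|\le2$, and give the clusters centres $z$ and $0$ respectively.

Draw the points of each cluster uniformly from the disc of radius $\rho$ about its centre, conditioned on two events. The three points having the cluster's colour span a triangle containing the concentric disc of radius $\rho/3$. The other three lie within $\rho/6$ of the centre.

Choose one cluster at random, and let $y$ be the colour of the other. Spread two random indices of colour $y$ in the chosen cluster. The direction $\varphi$ has density proportional to
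$$1/\max\{t,\angle(e_\varphi,z^\perp)\},$$
where $\angle(e_\varphi,z^\perp)\in[0,\pi/2]$ is the angle with the line perpendicular to $z$. The normalising integral is $O(\log(1/t))$.

By (2) and rotational symmetry, this is a $t$-trap with margin $\rho/6$.

**Lemma 12.** *On Arrangement 11, every balanced pair classifier of size $M$ has error at least $ct/\log(1/t)$.*

*Proof.* For a function with two nonzero vectors, let $w_\alpha$ be the angle between them, and $g_\alpha$ the length of the shorter. Call the function *wide* if $w_\alpha\ge t/8$. Call all other functions *narrow*. The nonzero vectors of a narrow function are within angle $t/8$ of $\lambda$, and their lengths sum to at most $2|\lambda|$.

*Case 1: there is no wide function.* If $\lambda=0$, the classifier is constant and has error $1/2$. Otherwise consider the one-cluster procedure, and let $\alpha$ win at $x^\circ$. With probability at least $ct$, three things happen: the label $y$ differs from that of $\alpha$, the function $A_\alpha$ does not involve the two chosen indices, and $e_\varphi$ is within angle $t/4$ of $\lambda$. By (2), spreading then increases no function, and it leaves $A_\alpha$ unchanged. So $\alpha$ still wins, and the classifier errs.

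*Case 2: there is a wide function.* Choose a wide $\alpha^*$ which maximises $g_\alpha w_\alpha^2$. Rescale all the functions so that $g_{\alpha^*}=1$, and write $w=w_{\alpha^*}\ge t/8$. Every wide function now has $g_\alpha\le G$. The lengths of the vectors of any function therefore sum to at most $2|\lambda|+2G$.

Let $\alpha^*$ have its longer vector at index $p$, and its shorter vector $\mu^*$, of length one, at index $p'$.

**Step 1: a favourable event.** In the two-cluster procedure, consider the following conditions.

(i) $p\in C_1$ and $p'\in C_2$.

(ii) $\langle\lambda,z\rangle\ge|\lambda|w/7$ and $\langle\mu^*,z\rangle\le-w/7$.

(iii) If $\lambda\ne0$, the configuration $x=x^\circ$ satisfies
$$\langle\nu,x_r-x^\circ_p\rangle\le0\quad\text{for all }r\in C_1\text{ and all }\nu\text{ within angle }t/8\text{ of }\lambda. \tag{3}$$

(iv) The winner at $x^\circ$ is unchanged when either cluster is translated by any vector of length at most $U$.

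Conditions (i) and (iii) hold together with probability at least $c$, independently of $z$.

If $\lambda\ne0$, the angle between $\lambda$ and $\mu^*$ is at least $w/2$. The directions with $\langle\lambda,z\rangle>0>\langle\mu^*,z\rangle$ then form an arc of length at least $w/2$, and (ii) holds on its middle third. If $\lambda=0$, use the middle third of the half-circle $\langle\mu^*,z\rangle<0$. In either case, (ii) has probability at least $cw$.

Translating both clusters together does not affect the winner. With everything but $z$ fixed, the winner changes only across at most $M^2$ lines. Hence (iv) fails with probability $O(M^2U)$.

For small enough $\rho$, all four conditions therefore hold with probability at least $cw$. Fix such an $x^\circ$, and let $\alpha$ be its winner.

**Step 2: functions confined to one cluster.** Let $x$ be $x^\circ$, or the result of any spreading. We compare the functions through their *excesses*
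$$X_\beta(x)=A_\beta(x)-\langle\lambda,x^\circ_p\rangle=\sum_r\langle\mu_{\beta,r},x_r-x^\circ_p\rangle.$$
We claim that if $|\lambda|\le H$, or if (3) holds for $x$, then every function involving only one cluster has excess less than $w/8$.

Suppose first that $\beta$ involves only $C_2$. For $r\in C_2$, the vector $x_r-x^\circ_p$ is within $2U$ of $-z$. So by (ii),
$$X_\beta(x)\le-|\lambda|w/7+2U(2|\lambda|+2G)\le4GU.$$

Suppose instead that $\beta$ involves only $C_1$, whose points are within $2U$ of $x^\circ_p$. If $|\lambda|\le H$, then $X_\beta(x)\le4(G+H)U$. If (3) holds and $\beta$ is narrow, then $X_\beta(x)\le0$. If (3) holds and $\beta$ is wide, let its longer vector be at $r$ and its shorter vector $\nu'$ at $r'$. Then
$$X_\beta(x)=\langle\lambda,x_r-x^\circ_p\rangle+\langle\nu',x_{r'}-x_r\rangle\le4GU.$$
All these bounds are at most $t/250<w/8$, as claimed.

**Step 3: the winner at $x^\circ$.** By (ii),
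$$X_\alpha(x^\circ)\ge X_{\alpha^*}(x^\circ)=\langle\mu^*,x^\circ_{p'}-x^\circ_p\rangle\ge w/7-2\rho\ge w/8.$$
So by Step 2, $\alpha$ has a nonzero vector $\mu_1$ at some $r_1\in C_1$, and a nonzero vector $\mu_2$ at some $r_2\in C_2$.

Put $\tilde z=x^\circ_{r_1}-x^\circ_{r_2}$, which is within $2\rho$ of $z$. We have $X_\alpha(x^\circ)=\langle\lambda,x^\circ_{r_1}-x^\circ_p\rangle-\langle\mu_2,\tilde z\rangle$, and the first term is at most zero by (iii). Also $\langle\lambda,\tilde z\rangle\ge|\lambda|w/8$ by (ii). Since $\mu_1=\lambda-\mu_2$, it follows that
$$\langle\mu_2,\tilde z\rangle\le-w/8,\qquad\langle\mu_1,\tilde z\rangle\ge(1+|\lambda|)w/8. \tag{4}$$

Thus $\mu_1$ and $\mu_2$ lie on opposite sides of the line $\tilde z^\perp$, and each makes an angle at most $w_\alpha$ with it. As $|\tilde z|\le3$, applying (4) to the shorter of them gives $3g_\alpha w_\alpha\ge w/8$. If $\alpha$ is wide, then $g_\alpha w_\alpha^2\le w^2$, and so $w_\alpha\le24w$. If $\alpha$ is narrow, then $w_\alpha\le w$. In both cases, $\mu_1$ and $\mu_2$ make angles at most $25w$ with $z^\perp$.

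We also note that if $|\lambda|>H$, then $\mu_1$ is within angle $t/8$ of $\lambda$. This is already known when $\alpha$ is narrow. When $\alpha$ is wide, (4) gives $|\mu_1|\ge Hw/24>G$. So $\mu_2$ is the shorter vector, and $|\lambda-\mu_1|\le G<t|\lambda|/200$.

**Step 4: spreading preserves the winner.** The two choices of cluster give opposite labels. Let $C_j$ be the choice for which $y$ differs from the label of $\alpha$. Consider the event that $C_j$ is chosen, the two spread indices do not include $r_j$, and $e_\varphi$ is within angle $t/8$ of $\mu_j$. By Step 3, $\max\{t,\angle(e_\varphi,z^\perp)\}\le26w$ on this range. The event therefore has conditional probability at least $ct/(w\log(1/t))$.

On this event $A_\alpha$ is unchanged by the spreading. We show that $\alpha$ still wins.

First, Step 2 applies to $x$. This is immediate if $|\lambda|\le H$ or $j=2$. In the remaining case, $e_\varphi$ is within angle $t/4$ of $\lambda$, so (2) shows that spreading preserves (3). Thus no function confined to one cluster wins.

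Now let $\beta$ involve one index from each cluster. If neither index has moved, its value is unchanged. Otherwise its index in $C_j$ has moved by some $u\in\{u_+,u_-\}$. Let $x^u$ be obtained from $x^\circ$ by translating all of $C_j$ by $u$. By (iv) and (2),
$$A_\beta(x)=A_\beta(x^u)\le A_\alpha(x^u)=A_\alpha(x^\circ)+\langle\mu_j,u\rangle<A_\alpha(x).$$

So $\alpha$ wins at $x$, and the classifier errs. Multiplying the probabilities from Steps 1 and 4 cancels $w$ and proves the lemma. ∎

### C.2 General pair classifiers

Both of the remaining reductions use the following observation.

**Lemma 13.** *Fix an absolutely continuous probability measure on a Euclidean unit ball, an integer $M$, and $\zeta>0$. There is $\delta>0$ with the following property. Suppose that the functions of a weighted classifier of size $M$ have distinct gradients, and are modified so that each difference $\Delta=A_\alpha-A_\beta$ changes by at most $\delta\|\nabla\Delta\|$ on the ball. Then the winner changes on a set of measure at most $\zeta$.*

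*Proof.* The winner can change only within distance $\delta$ of one of the hyperplanes $\Delta=0$. The volume of this region in the ball is $O(M^2\delta)$, uniformly over classifiers. Absolute continuity gives the result. ∎

Functions which each win somewhere in the ball automatically have distinct gradients.

**Lemma 14.** *For every $M$ and $0<t\le1/100$, there is a $t$-trap on which every pair classifier of size $M$ has error at least $ct/\log(1/t)$.*

*Proof.* Scale Arrangement 11 into the unit ball. Choose a small $\delta>0$ and let $J=4M^2$. Draw $\tau$ uniformly from the unit disc, and $\eta$ uniformly from $\{\delta^2,\dots,\delta^{J+1}\}$. Put $o=(\tau,\dots,\tau)$ and replace $x$ by $o+\eta x$. The result is again a $t$-trap.

Fix a pair classifier, with gradients $\mu_\alpha=(\mu_{\alpha,p})_p$ and sums $\lambda_\alpha=\sum_p\mu_{\alpha,p}$. Let $T$ be the set of functions which win somewhere within distance $\eta$ of $o$. The difference $\Delta=A_\alpha-A_\beta$ of two members of $T$ satisfies $|\Delta(o)|\le\eta\|\nabla\Delta\|$.

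For a fixed pair with $|\lambda_\alpha-\lambda_\beta|>\delta\|\nabla\Delta\|$, this inequality has probability $O(\delta)$ over $\tau$. For a fixed pair and fixed $\tau$, at most one value of $\eta$ satisfies $\delta\eta\|\nabla\Delta\|<|\Delta(o)|\le\eta\|\nabla\Delta\|$. So, with probability at least $1/2$, all pairs in $T$ satisfy
$$|\lambda_\alpha-\lambda_\beta|\le\delta\|\nabla\Delta\|,\qquad|\Delta(o)|\le\delta\eta\|\nabla\Delta\|. \tag{5}$$

Fix such $\tau$ and $\eta$. As a function of $x$, the classifier is given by the functions $A_\alpha(o)/\eta+\langle\mu_\alpha,x\rangle$ for $\alpha\in T$. We now make it balanced. First drop the constant terms. By (5), this changes each difference by at most $\delta\|\nabla\Delta\|$.

Write $\|\mu\|_1=\sum_p|\mu_p|$. Let $\alpha_0\in T$ minimise $\|\mu_\alpha\|_1$, and put $\lambda=\lambda_{\alpha_0}$. Then (5) gives $|\lambda-\lambda_\alpha|\le2\delta\|\mu_\alpha\|_1$. Add $q_{\alpha,p}(\lambda-\lambda_\alpha)$ to $\mu_{\alpha,p}$, where $q_{\alpha,p}=|\mu_{\alpha,p}|/\|\mu_\alpha\|_1$. If $\mu_\alpha=0$, then $\alpha=\alpha_0$ and no correction is needed. The result is a balanced pair classifier.

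Suppose that $\|\mu_\beta\|_1\le\|\mu_\alpha\|_1$. The corrections to $\alpha$ and $\beta$ at index $p$ differ by
$$q_{\alpha,p}(\lambda_\beta-\lambda_\alpha)+(q_{\alpha,p}-q_{\beta,p})(\lambda-\lambda_\beta).$$
The second term is absent if $\mu_\beta=0$. Otherwise $\sum_p|q_{\alpha,p}-q_{\beta,p}|\le2\|\mu_\alpha-\mu_\beta\|_1/\|\mu_\alpha\|_1$. The total length of these differences is therefore at most $5\delta\|\mu_\alpha-\mu_\beta\|_1\le10\delta\|\nabla\Delta\|$.

By Lemma 13, for small $\delta$ these changes alter the error by at most half the bound of Lemma 12. Averaging over $\tau$ and $\eta$ completes the proof. ∎

### C.3 From arbitrary classifiers to pair classifiers

The next reduction is similar in spirit to the lifting theorems of communication complexity, such as that of Göös et al. (2019), although the argument here is geometric.

Let $s=\lfloor m/12\rfloor\ge m/24$. Choose three-dimensional subspaces $W_1,\dots,W_s$ of $\mathbb R^{6k}$ such that any $2k$ of them are independent. For example, take the spans of disjoint triples of vectors in general position. Put $D(M)=2kM^{1/k}\log_2M$.

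**Lemma 15.** *For every $M$ there is $\delta_M>0$ with the following property. Any $M$ points $z_\alpha\in\mathbb R^{6k}$ can be given sets $B_\alpha\subseteq\{1,\dots,s\}$, each of size at most $D(M)$, such that $v\in B_\alpha\cup B_\beta$ whenever*
$$z_\alpha\ne z_\beta\quad\text{and}\quad\operatorname{dist}(z_\alpha-z_\beta,W_v)\le\delta_M|z_\alpha-z_\beta|.$$

*Proof.* We may assume that the points are distinct. Say that a point *sees* $v$ if the displayed condition holds for it and some other point. It is enough to find, in every nonempty set of at most $M$ points, one which sees at most $D(M)$ indices. We can then give it those indices, delete it, and repeat.

First consider tolerance zero. Suppose that every point sees at least $D_0\ge k$ indices. Start at a fixed point and take $k$ steps between points of the set, along distinct subspaces $W_v$. At least $\binom{D_0}k$ different sets of indices can be used. By independence, different sets lead to different endpoints. Hence $M\ge(D_0/k)^k$. So with tolerance zero, some point sees at most $kM^{1/k}$ indices.

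We now use induction on $M$, the case $M=1$ being trivial. If no $\delta_M$ works, take a sequence of counterexamples with tolerance tending to zero. Normalise each to contain the origin and have diameter one. Pass to a subsequence in which the number of points is constant and each point converges.

Group the points according to their limits. There are at least two groups. Set aside a largest group. Among the other limits, one sees at most $kM^{1/k}$ indices with tolerance zero, and the limit set aside adds at most one more. The group converging to this limit has at most $M/2$ points.

Far enough along the sequence, the inductive hypothesis gives a point of that group which sees at most $D(\lfloor M/2\rfloor)$ indices within the group. Any index which it sees through a point outside the group is seen by its limit. It therefore sees at most $D(\lfloor M/2\rfloor)+kM^{1/k}+1\le D(M)$ indices, a contradiction. ∎

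**Lemma 16.** *Assume (1) and $d\ge72k$. There are targets $c_\theta\in\mathrm{1NN}(d,m)$, indexed by the circle, with the following property. For every $0<t\le1/100$ there is a distribution $P_t$ of triples $(X,y,\varphi)$ such that $\varphi$ is uniform, $c_\theta(X)=y$ whenever $|\theta-\varphi|>3t$, and every weighted classifier of size $M$ has error at least $ct/\log(1/t)$.*

*Proof.* We work in $(\mathbb R^{6k})^{12}$.

*The targets.* Choose linear isometries $L_v:\mathbb R\times\mathbb R^2\to W_v$, and put $n_v=L_v(1,0)$. These are distinct unit vectors. Fix $\kappa>0$ such that $\langle n_v,n_{v'}\rangle<1-7\kappa$ for $v\ne v'$.

For each index $p$ and each $v\le s$, the target $c_\theta$ has a prototype with the colour of $p$. It equals $L_v(1,\kappa e_\theta)$ in block $p$, and zero in the other blocks. These $12s\le m$ prototypes have equal length.

*The distribution.* Draw $(x,y,\varphi)$ from the trap of Lemma 14, and let $b$ be its margin. Put $\xi_p=(h_p,x_p)$, where the $h_p$ are uniform on $[-\kappa b/3,\kappa b/3]$ and independent of everything else. Rescale by a constant so that $\xi$ lies in the unit ball of $(\mathbb R^3)^{12}$. Its law is absolutely continuous. By conditioning on the $h_p$, we see that Lemma 14 also bounds the error of pair classifiers in the variables $\xi_p$.

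Independently for each $p$, draw $v_p$ uniformly from $\{1,\dots,s\}$, and draw $\omega_p$ uniformly from the ball of radius $\kappa$ in $W_{v_p}^\perp$. For a small $\eta\le\kappa$, put
$$o_p=n_{v_p}+\omega_p,\qquad X_p=o_p+\eta L_{v_p}\xi_p.$$
The inner product of $X$ with the prototype $(p,v_p)$ is $1+\eta\langle(1,\kappa e_\theta),\xi_p\rangle\ge1-2\kappa$. Its inner product with any other prototype is less than $1-2\kappa$. The margin of the trap now gives $c_\theta(X)=y$ whenever $|\theta-\varphi|>3t$.

*Two likely events.* Fix a small $\delta\le\min\{\delta_M,1/2\}$. Let a weighted classifier of size $M$ have gradients $\nabla A_\alpha=(z_{\alpha,p})_p$. Apply Lemma 15 in each block to obtain sets $B_{\alpha,p}$, and put
$$I_\alpha=\{p:v_p\in B_{\alpha,p}\}.$$
By (1), the probability that some $I_\alpha$ has three or more elements is at most $M\binom{12}3(D(M)/s)^3\le1/4$.

Given the $v_p$ and $\omega_p$, let $T$ be the set of functions which win at $X$ for some $\xi$ in the unit ball. The difference $\Delta$ of two members of $T$ satisfies $|\Delta(o)|\le\eta\|\nabla\Delta\|$. Suppose, for a fixed pair, that the component of $\nabla\Delta$ in $\bigoplus_pW_{v_p}^\perp$ is longer than $\delta^2\|\nabla\Delta\|$. Then this inequality has probability $O_{k,\kappa}(\eta/\delta^2)$ over the $\omega_p$. Choose $\eta$ so small that the sum over all pairs is at most $1/4$.

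So with probability at least $1/2$, every $I_\alpha$ has at most two elements, and every pair in $T$ has orthogonal component at most $\delta^2\|\nabla\Delta\|$. Fix such an outcome.

*Removing the weak dependences.* If $\alpha,\beta\in T$ and $p\notin I_\alpha\cup I_\beta$, then
$$|z_{\alpha,p}-z_{\beta,p}|\le\delta\|\nabla\Delta\|. \tag{6}$$
Otherwise the distance of $z_{\alpha,p}-z_{\beta,p}$ from $W_{v_p}$ would be at most $\delta$ times its length, and Lemma 15 would put $p$ in $I_\alpha\cup I_\beta$.

As a function of $\xi$, the classifier is given by the functions $A_\alpha(o)/\eta+\langle\mu_\alpha,\xi\rangle$ for $\alpha\in T$, where $\mu_{\alpha,p}=L_{v_p}^{\mathsf T}z_{\alpha,p}$. Since the orthogonal components are small, $\|\mu_\alpha-\mu_\beta\|\ge\|\nabla\Delta\|/2$. So by (6), the map $\mu_\alpha\mapsto\mu_{\alpha,p}$ is $2\delta$-Lipschitz on $\{\mu_\alpha:\alpha\in T,\ p\notin I_\alpha\}$.

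By Kirszbraun's theorem (1934), a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Let $f_p$ be such an extension, taking $f_p=0$ if the set is empty. Replace each $\mu_{\alpha,p}$ by $\mu_{\alpha,p}-f_p(\mu_\alpha)$.

Function $\alpha$ now depends only on the blocks in $I_\alpha$, so we have a pair classifier. On the unit ball, each difference has changed by at most $7\delta\|\mu_\alpha-\mu_\beta\|$. By Lemma 13, for small $\delta$ the error has changed by at most half the bound of Lemma 14.

Neither $\delta$ nor $\eta$ depends on the classifier, and averaging over the $v_p$ and $\omega_p$ proves the lemma. ∎

### C.4 Mixing the scales

*Proof of Proposition 3.* For a large integer $L$, put $t_l=2^{-l}$ and $\Lambda=\sum_{l=24}^L2^l$. Let $P$ choose a level $l\in\{24,\dots,L\}$ with probability $2^l/\Lambda$, and then draw $(X,y,\varphi)$ from $P_{t_l}$. By Lemma 16, every weighted classifier of size $M$ has $P$-error at least
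$$\sum_{l=24}^L\frac{2^l}\Lambda\cdot\frac{c\,2^{-l}}l\ge\frac{c_1\ln L}\Lambda,$$
for an absolute constant $c_1>0$.

Let $\theta$ be uniform on the circle, and let $E_\theta$ be the event $|\theta-\varphi|\le3t_l$. Each level contributes exactly $3/(\pi\Lambda)<1/\Lambda$ to $P(E_\theta)$. So $P(E_\theta)$ does not depend on $\theta$, and it is less than $1/2$.

If $|\theta-\theta'|=u$, only the levels with $6t_l\ge u$ contribute to $E_\theta\cap E_{\theta'}$. The intersection is therefore empty for $u>6\cdot2^{-24}$. Otherwise it has measure at most $\log_2(6/u)/\Lambda$. For $n\le\Lambda/12$ it follows that
$$\Psi\le\frac1\pi\int_0^{6\cdot2^{-24}}\sqrt{6/u}\;du=\frac{12}\pi\,2^{-12}<2^{-10}.$$

Given a small $\varepsilon$, take the largest $L$ for which $c_1\ln L/\Lambda\ge2\varepsilon$. Then $\Lambda=\Theta(\varepsilon^{-1}\log\log(1/\varepsilon))$, and Lemma 1 completes the proof. ∎

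## Appendix D. Proof of Proposition 6

Constants in this appendix may depend on $d$ and $m$. Let $V$ be a common upper bound for the VC dimensions of $\mathrm{1NN}(d,m)$ and of the family of its cells. We use three standard results.

- With probability at least $1-\beta$, every member of the class consistent with $n\ge2$ independent examples has error $O((\log n+\log(1/\beta))/n)$ (Blumer et al., 1989).
- For any probability measure and $0<\delta\le1$, the family of cells can be split into at most $(C/\delta)^V$ classes, within each of which any two cells differ in measure at most $\delta$ (Haussler, 1995).
- Every colouring with $r$ colours of the edges of the complete graph on $3\,r!$ vertices has a monochromatic triangle (Greenwood and Gleason, 1955).

We use three independent samples, each of a large size $n$, from the unknown distribution $P$. Put
$$\gamma=\frac1{3Vm+1},\qquad\delta=(\ln n)^{-\gamma},\qquad K=\big\lceil2^m(Cm/\delta)^{Vm}\big\rceil,\qquad T=3\,(K^2)!.$$
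Then $\ln T=O(K^3)=O((\ln n)^{1-\gamma})$.

**Step 1: many classifiers with nearly disjoint errors.** Fix sets $R_1,\dots,R_T\subseteq\{1,\dots,n\}$ with $|R_b\setminus R_a|\ge n/8$ for all $a\ne b$. Uniformly random sets have this property with probability at least $1-T^2e^{-n/32}>0$.

Run a consistent algorithm on the examples of the first sample indexed by $R_a$. Let $h_a\in\mathrm{1NN}(d,m)$ be the result, padded to exactly $m$ prototypes by repetition. Write $A^a_i$ for its functions, $w_a(x)$ for its winner, and $E_a$ for its error set. We claim that, with probability at least $0.9$, all $a\ne b$ satisfy
$$P(E_a)=O\Big(\frac{\log n}n\Big),\qquad P(E_a\cap E_b)=O\Big(\frac{\log\log n+\log T}n\Big). \tag{7}$$

The first estimate is the bound for consistent classifiers, with a union bound. For the second we follow Simon (2015). Condition on the examples in $R_a$, and suppose that $q=P(E_a)$ satisfies the first estimate. There is nothing to prove if $qn$ is at most a suitable constant times $\log T$.

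Otherwise, by Chernoff's bound, at least $qn/16$ examples in $R_b\setminus R_a$ fall in $E_a$, except with probability $1/(100T^2)$. Given which examples these are, they are independent with law $P(\cdot\mid E_a)$, and $h_b$ is consistent with them. So, except with a further probability $1/(100T^2)$,
$$P(E_b\mid E_a)=O\Big(\frac{\log(qn)+\log T}{qn}\Big).$$
Multiplying by $q$ and taking a union bound proves (7).

**Step 2: a good triple exists.** For each $a$, apply Haussler's bound with the measure $P(\cdot\mid E_a)$ and accuracy $\delta/m$ to each of the $m$ cells. If $P(E_a)=0$, use any probability measure. Record also the list of $m$ labels. This gives a map $\chi_a:\{1,\dots,T\}\to\{1,\dots,K\}$ with the following property. If $\chi_a(b)=\chi_a(c)$, then $h_b$ and $h_c$ have the same list of labels, and
$$P(E_a\cap\{w_b\ne w_c\})\le\delta P(E_a).$$

Colour each pair $a<b$ by $(\chi_a(b),\chi_b(a))$. There is a monochromatic triangle $a<c<b$. The edges $ac$ and $ab$ give $\chi_a(c)=\chi_a(b)$. The edges $ab$ and $cb$ give $\chi_b(a)=\chi_b(c)$. In particular, the three classifiers have the same list of labels.

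For any triple with a common list of labels, define a classifier $g_{abc}$ as follows. Of the two indices $w_a(x)$ and $w_b(x)$, let $l(x)$ be the one with the larger value of $A^c_l(x)$, taking the smaller index in a tie. Return the label of $l(x)$.

This is correct when $h_a$ and $h_b$ are both correct. It is also correct when one of them is correct and has the same winner as $h_c$. Its error set therefore lies in
$$(E_a\cap E_b)\ \cup\ (E_a\cap\{w_b\ne w_c\})\ \cup\ (E_b\cap\{w_a\ne w_c\}).$$
For the monochromatic triangle, (7) bounds the error by
$$O\Big(\frac{\log\log n+\log T+\delta\log n}n\Big)=O\Big(\frac{(\log n)^{1-\gamma}}n\Big).$$

**Step 3: representation by $2m^2$ functions.** For $\eta>0$, consider the functions
$$(A^a_i-\eta i)+(A^b_j-\eta j)+\eta^2(A^c_l-\eta l),\qquad i,j\le m,\quad l\in\{i,j\}, \tag{8}$$
each with the label of $l$. For every $x$ and all sufficiently small $\eta$, the maximiser is $(w_a(x),w_b(x),l(x))$, and it leads by at least $\eta^3$. Let $\eta(x)\in(0,1]$ be the largest threshold below which this always holds.

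Take $\eta$ to be half the smallest value of $\eta(x)$ on the second sample. For $0<u<1$, the probability that the points with a smaller threshold than every sample point have measure greater than $u$ is at most $(1-u)^n$. So with probability at least $0.99$, simultaneously for all triples, the weighted classifier (8) differs from $g_{abc}$ on a set of measure $O(\log T/n)$.

**Step 4: selection.** There are at most $T^3$ candidates. Return one with the fewest errors on the third sample. By the multiplicative Chernoff bounds, with probability at least $0.99$ its error is at most a constant times the least error of a candidate, plus $O(\log T/n)$.

With probability greater than $2/3$, the output therefore has error $O((\log n)^{1-\gamma}/n)$. This proves the proposition. ∎

*Proof of Remark 7.* The gradients of the functions (8) lie in the span of $3m$ vectors. If $d>3m$, choose a unit vector $e$ orthogonal to all of them. For large $R$, replace a function $F(x)=2\langle g,x\rangle+\beta$ by the ordinary prototype $g+he$, where $h=\sqrt{R^2-\beta-|g|^2}$. The affine function of this prototype is
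$$F(x)+\big(2R\langle e,x\rangle-R^2\big)+2(h-R)\langle e,x\rangle.$$
The middle term is common to all prototypes, and $h-R\to0$ as $R\to\infty$.

For each $\eta$, choose $R$ so large that the last term is at most $\eta^4|x|$ in absolute value. For every $x$, the winner is then the intended one for all sufficiently small $\eta$. This is all that Step 3 requires.

For Proposition 5, apply the same replacement to the functions $A_i+A'_j+A''_l-\eta(i+j+l)$, and choose $\eta$ from one further sample. With probability $0.99$, this adds only $O(1/n)$ to the error. ∎
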